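# On the Price of Stability in Transformers for Contextual Relations

Claude

*Autonomous unpublished manuscript*

## Abstract

An attention layer turns one or two texts into a probability measure on pairs of tokens. Fraiman (2026) proved that Transformer blocks with softmax or Sinkhorn normalization approximate every continuous rule of this kind, uniformly over texts of all lengths. We ask whether a stable rule can be approximated by equally stable blocks, where stability is the Lipschitz constant in the Wasserstein distance $W_1$. For cross-attention on convex embedding spaces, it can, with no loss in the constant. For self-attention, it cannot. The rule "every token attends to itself" is 2-Lipschitz, but for the maximum norm on $\mathbb R^d$, every sufficiently accurate block has Lipschitz constant at least $c\sqrt d$, whatever its depth, width and weights. This bound is sharp: every $L$-Lipschitz rule is a limit of $C(L+\sqrt d)$-Lipschitz blocks. For the Euclidean norm, the worst loss lies between $d^{1/4}$ and $d^{1/2}$. A gate on the diagonal of the attention matrix removes the loss. In $W_p$ with $p>1$, uniform attention is the only Lipschitz block.

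## 1 Introduction

A universal approximation theorem says that the values of a target can be matched. It leaves open how the approximating model reacts to perturbed inputs, since a model can be uniformly close to a robust target and still be very sensitive. One would like to strengthen such a theorem so that the model inherits the robustness of the target.

We study this question for the theorems of Fraiman [1], whose target is the attention pattern itself. A text is a probability measure on an embedding space. A *contextual system* assigns a joint law of tokens to each text or pair of texts. The model is a pair of encoders followed by an inner product and a normalization. The theorems of [1] treat self-attention as the special case of cross-attention in which the two texts agree.

Once stability is required, the two cases separate. The table gives the least Lipschitz constant with which a system can be approximated to arbitrary accuracy.

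| Setting | Target | Least constant |
|---|---|---|
| Two texts, any norms | Lipschitz constant $L$ | exactly $L$ |
| One text, $\ell_\infty^d$ | copy relation ($L=2$) | $\Theta(\sqrt d)$ |
| One text, $\ell_2^d$ | copy relation ($L=2$) | at least $c\,d^{1/4}$ |
| One text, $\ell_q^d$, $2\le q\le\infty$ | Lipschitz constant $L$ | at most $C(L+\sqrt d)$ |
| One text, diagonal gate, any norm | Lipschitz constant $L$ | exactly $L$ |

The obstruction comes from rare tokens. In a long enough text, a token that occurs once cannot give most of its attention to itself. It must describe its position through the other tokens, and in high dimension no such description is stable.

Section 3 states the problem and Section 4 gives the definitions. Section 5 contains the theorems and Section 6 explains the proofs, which appear in full in the appendices.

## 2 Related Work

**Universality and stability of attention.** Furuya, de Hoop and Peyré [2] proved the universality of encoders acting on measures. Fraiman [1] extended it to contextual systems, using softmax and the Sinkhorn attention of [3]. Lavenant and Savaré [4] approximate Lipschitz, non-splitting transformations of measures by Transformers. These results do not bound the Lipschitz constant of the approximating model. The estimates in [5, 6, 7] concern the sensitivity of given attention maps, whereas we bound the sensitivity of every model that solves a given task.

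The closest result is due to Furuya, Murari and Schönlieb [8]. They approximate *scalar* Lipschitz functions of a context and a token with no loss in the constants. Their proof takes maxima and minima of approximants, which has no counterpart for outputs that are couplings. We prove a lossless theorem for relations between two texts and show that it is false for one text. Unlike [8], we constrain only the end-to-end map and leave the individual layers free. The fact that bounded logits disperse attention in long texts is known [9], and it is the only property of the architecture that our lower bound uses.

**Lipschitz extension.** Our geometric tools come from the extension of Lipschitz maps into Banach spaces. Naor [10] showed that the extension modulus of $\ell_\infty^d$ has order $\sqrt d$, and that $\ell_q^d$ has random partitions with separation $O(\sqrt d)$ for $q\ge2$. For $\ell_2^d$, Lee and Naor [11] proved an upper bound of order $\sqrt d$, and Mendel and Naor [12] proved a lower bound of order $d^{1/4}$.

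We borrow the multiscale partition of unity from [11], the idea of differentiating a Lipschitz projection from Lindenstrauss [13], and the Hadamard subspace from Sobczyk [14]. The extension theorems do not apply directly. Moving one token can change every row of the attention matrix, and these changes can cancel in the joint law. Our lower bound has to exclude this cancellation, and our upper bound has to be stable in the text while preserving its marginals.

## 3 Problem Statement

We keep the architecture and the error criterion of [1]. The encoders may be arbitrarily large, and a single block must serve all text lengths. We add one requirement: moving the tokens by $\eta$ on average should move the output relation by at most a fixed multiple of $\eta$.

*If a contextual system is $L$-Lipschitz, how small can the Lipschitz constants of the blocks converging to it be?*

## 4 Measure-Theoretic Framework

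Let $X\subset\mathbb R^d$ and $Y\subset\mathbb R^{d'}$ be compact convex sets with nonempty interior, each equipped with a norm. Products carry the sum of the distances, and $B(x,r)$ is a closed ball. A text $(x_1,\dots,x_n)$ is identified with $\frac1n\sum_i\delta_{x_i}\in\mathcal P(X)$.

We write $\sigma(g)=\int g\,d\sigma$. For a signed measure of total mass zero, put
$$\|\sigma\|_*=\sup\{\sigma(g):\operatorname{Lip}(g)\le1\},$$
so that $W_1(\pi,\pi')=\|\pi-\pi'\|_*$. The letters $c,C$ denote positive universal constants. The letter $C'$ denotes constants that may depend on the data fixed in an argument.

### 4.1 Contextual Relations

**Definition 4.1 (Systems).** A *two-text conditional system* is a continuous map $F:\mathcal P(X)\times\mathcal P(Y)\to\mathcal P(X\times Y)$ such that $F(\mu,\nu)$ has first marginal $\mu$ and is concentrated on $X\times\operatorname{supp}\nu$. It is a *coupling system* if the second marginal is always $\nu$. A *one-text system* $F:\mathcal P(X)\to\mathcal P(X\times X)$ is defined in the same way with $Y=X$ and $\nu=\mu$.

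As in the error criterion of [1], we identify a kernel with its joint law. Let $\operatorname{diag}(\sigma)$ be the image of $\sigma$ under $x\mapsto(x,x)$. The *copy relation* is the one-text coupling system
$$\mathcal I(\mu)=\operatorname{diag}(\mu).$$

### 4.2 Contextual Transformer Blocks

An encoder alternates pointwise ReLU networks with attention layers
$$x\mapsto x+\sum_hW^h\,\frac{\int e^{\langle W_Q^hx,W_K^hy\rangle}W_V^hy\,d\mu(y)}{\int e^{\langle W_Q^hx,W_K^hy\rangle}\,d\mu(y)},$$
and the measure is pushed forward after each layer. Two encoders $Q,K$ define the affinity $\alpha(x,y)=\langle Q(\mu,x),K(\nu,y)\rangle$. A *block* outputs $\mathcal T(\mu,\nu)=f\cdot(\mu\otimes\nu)$, where
$$f=\frac{e^{\alpha(x,y)}}{\int e^{\alpha(x,y')}d\nu(y')}\quad\text{(softmax)},\qquad f=u(x)e^{\alpha(x,y)}v(y)\quad\text{(Sinkhorn)}.$$
In the second case, $u,v>0$ are chosen so that the marginals are $\mu$ and $\nu$, which determines the plan uniquely. For one text we set $\nu=\mu$.

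Both densities satisfy $f(x,y)f(x',y')\le e^{4\|\alpha\|_\infty}f(x,y')f(x',y)$. For Sinkhorn, integrating in $x',y'$ gives
$$\mathcal T(\mu,\nu)\le e^{4\|\alpha\|_\infty}\,\mu\otimes\nu.\tag{1}$$
For softmax, (1) is immediate. Encoders are continuous on a compact space, so $\|\alpha\|_\infty$ is bounded uniformly in the inputs.

### 4.3 Stable Approximation

Let $\operatorname{Lip}(F)$ be the Lipschitz constant of $F$, with $W_1$ on inputs and outputs. The first marginal shows that $\operatorname{Lip}(F)\ge1$, and $\operatorname{Lip}(\mathcal I)=2$. Let $\operatorname{err}(F,F')$ be the supremum over all inputs of the $W_1$ distance between the outputs.

**Definition 4.2 (Price of stability).**
$$\Lambda(F)=\lim_{\varepsilon\downarrow0}\ \inf\{\operatorname{Lip}(\mathcal T):\ \mathcal T\text{ a block},\ \operatorname{err}(\mathcal T,F)\le\varepsilon\}.$$

We use softmax blocks for conditional systems and Sinkhorn blocks for coupling systems. A coupling system can be read in either way, and our results hold for both readings. Uniform limits preserve Lipschitz bounds, so $\Lambda(F)\ge\operatorname{Lip}(F)$.

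## 5 Main Theorems

**Theorem 5.1 (Lossless Approximation for Two Texts).** *For any norms and every two-text conditional or coupling system, $\Lambda(F)=\operatorname{Lip}(F)$.*

In the next two theorems, $\mathbb R^d$ carries the $\ell_q$ norm with $2\le q\le\infty$.

**Theorem 5.2 (Lower Bound for One Text).** *Suppose that $X$ contains a ball of radius $R$. Let $\mathcal T$ be a one-text system with $\mathcal T(\mu)\le\beta\,\mu\otimes\mu$ for some finite $\beta$ and all $\mu$. If*
$$\operatorname{err}(\mathcal T,\mathcal I)\le\tfrac R3\,(3\sqrt d)^{-d},$$
*then*
$$\operatorname{Lip}(\mathcal T)\ge c\,\max\{d^{1/4},\,d^{1/2-1/q}\}.$$

The bound does not depend on $\beta$. By (1), it applies to every softmax or Sinkhorn block and to every finite mixture of blocks. It also applies if the encoders are replaced by arbitrary continuous maps.

**Theorem 5.3 (Upper Bound for One Text).** *Every one-text conditional or coupling system satisfies $\Lambda(F)\le C(\operatorname{Lip}(F)+\sqrt d)$.*

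For the maximum norm these theorems match:
$$\Lambda(\mathcal I)\asymp\sqrt d,\qquad \sup_{F\text{ one-text, Lipschitz}}\frac{\Lambda(F)}{\operatorname{Lip}(F)}\asymp\sqrt d.$$

The loss is due entirely to the diagonal. Define a *gated block* by
$$\mu\mapsto\operatorname{diag}(\gamma\mu)+(1-\gamma(\mu,x))\,\mathcal T(\mu),$$
where $\mathcal T$ is a softmax block and $\gamma(\mu,x)\in[0,1]$ is the output of an encoder.

**Corollary 5.4 (A Diagonal Gate Removes the Loss).** *For any norm, every Lipschitz one-text system $F$ is a uniform limit of gated blocks whose Lipschitz constants tend to $\operatorname{Lip}(F)$.*

The theorems of [1] hold in every $W_p$ with $p<\infty$. Their stable versions require $p=1$.

**Proposition 5.5 (Rigidity for $p>1$).** *Let $1<p<\infty$. A block, for one or two texts, that is Lipschitz with respect to $W_p$ always outputs the product measure.*

The copy relation is 2-Lipschitz in every $W_p$, so for $p>1$ its price is infinite already in dimension one.

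## 6 Proof Sketch and Results Overview

*First*, we sample $n$ tokens from each text, apply the target to the samples, and take the expectation. This preserves the Lipschitz constant, as Bernstein polynomials do in one variable [15]. We smooth the sampled attention matrix over many scales, so that collisions of tokens cost almost nothing. For two texts, the result has a smooth density, which a block reproduces in Lipschitz norm. This proves Theorem 5.1.

*Second*, for one text the same construction leaves a singular part $\operatorname{diag}(s\mu)$, coming from sampled tokens that attend to themselves. A gate represents this part directly. Without a gate, we spread it out at a scale comparable to the distance from the token to the rest of the text. This costs $O(L+\sqrt d)$ and proves Theorem 5.3.

*Finally*, for Theorem 5.2 we take a text supported on a net of a subspace $E$ and move one rare token parallel to $E$. We test the response against a vector field centered at the moving token. The divergence theorem shows that the change in the attention weights defines an operator $\mathbb R^d\to E$ with trace at least $cd$ and norm at most $C\operatorname{Lip}(\mathcal T)$. This remains true however the other rows react. For a Hadamard subspace of $\ell_\infty^d$, such an operator has norm at least $c\sqrt d$.

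## 7 Conclusion and Future Work

The universality of cross-attention can be made stable at no cost. That of self-attention cannot, and for the maximum norm the worst loss has order exactly $\sqrt d$. The lower bound concerns the attention relation, which is the object approximated in [1]. It does not prevent a residual connection from copying token values.

Two questions remain. For the Euclidean norm we have not determined the exponent, which lies in $[1/4,1/2]$. Also, our lower bound uses very long texts and an accuracy exponentially small in $d$. This suffices to bound $\Lambda$, but it leaves open the trade-off at moderate accuracy.

## AI Use Statement

This paper, including its proofs, was produced by an AI system. It has not been checked by a human referee.

## Appendix A: Auxiliary Results

**Lemma A.1 (Moving Atoms).** *Let $z_s$ be finitely many distinct points of a normed space. Let $\sigma_t=\sum_sp_s(t)\delta_{z_s+tv_s}$ be signed measures of constant total mass, with $\|\sigma_t-\sigma_0\|_*\le\ell|t|$ for small $t$. If the weights are differentiable at $0$, then*
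$$\Big\|\sum_s\dot p_s(0)\delta_{z_s}\Big\|_*+\sum_sp_s(0)\|v_s\|\le\ell.$$

*Proof.* Let $g$ be 1-Lipschitz and $0<\theta<1$. On a small ball around each $z_s$, put $h(z)=\theta g(z_s)+\|z-z_s\|$. If the balls are small enough, $h$ is 1-Lipschitz on their union, and so it has a 1-Lipschitz extension. For small $t>0$,
$$\ell t\ge(\sigma_t-\sigma_0)(h)=\theta\sum_s(p_s(t)-p_s(0))g(z_s)+t\sum_sp_s(t)\|v_s\|.$$
Divide by $t$, let $t\downarrow0$ and $\theta\uparrow1$, and take the supremum over $g$. ∎

In a $\|\cdot\|_*$-Lipschitz family, the weights of distinct, continuously moving atoms are locally Lipschitz. To see this, test against a Lipschitz function equal to $1$ near one atom and $0$ near the others. By Rademacher's theorem, the lemma therefore applies at almost every parameter value.

**Lemma A.2 (A Slowly Varying Bump).** *For $2\le q\le\infty$ there is a smooth even probability density $\phi$, supported in the unit ball of $\ell_q^d$, with $\int|\partial_v\phi|\le C\sqrt d\,\|v\|_q$.*

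*Proof.* Fix an even $b\in C_c^\infty(-1,1)$ with $\int b^2=1$. Put $h=d^{-1/q}$, $a(x)=\prod_ih^{-1/2}b(x_i/h)$ and $\phi=a^2$. The partial derivatives of $a$ are orthogonal in $L^2$ and have norm $\|b'\|_2/h$. Hence
$$\int|\partial_v\phi|\le2\|a\|_2\|\partial_va\|_2\le Cd^{1/q}\|v\|_2\le C\sqrt d\,\|v\|_q.\qquad∎$$

Write $\phi_\rho=\rho^{-d}\phi(\cdot/\rho)$ and $N_\rho=\|\cdot\|*\phi_\rho$. The function $N_\rho$ is smooth and 1-Lipschitz, and
$$\|z\|\le N_\rho(z)\le\|z\|+\rho,\qquad|\partial_v\partial_wN_\rho|\le\frac{C\sqrt d}{\rho}\|v\|\|w\|.\tag{2}$$

We next identify densities that blocks can reproduce in Lipschitz norm. Let $Z$ be the input space, which is $\mathcal P(X)\times\mathcal P(Y)$ or $\mathcal P(X)$. Let $\mathcal L$ be the Banach algebra of Lipschitz functions on $Z\times X\times Y$, with norm $\|f\|_\infty+\operatorname{Lip}(f)$. Integration in $x$ against $\mu$ and integration in $y$ against $\nu$ are bounded operators on $\mathcal L$.

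Let $\mathcal A$ be the closure in $\mathcal L$ of the polynomials in the coordinates of $x,y$ and the moments of $\mu,\nu$. Smooth functions on compact convex sets are $C^1$-limits of polynomials. This gives the following properties.

- $\mathcal A$ contains every function obtained from a smooth function of $x$, $y$ and finitely many further tokens by integrating those tokens against $\mu$ or $\nu$.
- If $f\in\mathcal A$ and $\theta$ is smooth near the range of $f$, then $\theta\circ f\in\mathcal A$.
- $\mathcal A$ is closed under products, under the two integrations, and under integration of continuous $\mathcal A$-valued maps over compact sets. For one text, it is also closed under exchanging $x$ and $y$.

If $g$ is 1-Lipschitz and vanishes at a fixed point, the function $(\mu,\nu)\mapsto\iint gh\,d\mu\,d\nu$ has supremum and Lipschitz constant at most $C'\|h\|_{\mathcal L}$. The same holds for $\mu\mapsto\int g(x,x)h(\mu,x)\,d\mu$. Consequently, **when densities converge in $\mathcal L$, the corresponding systems converge uniformly and their Lipschitz constants converge.**

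**Lemma A.3 (Realization in Lipschitz Norm).** *Let $f\in\mathcal A$ be positive with $\int f\,d\nu(y)\equiv1$. Then $f$ is a limit in $\mathcal L$ of densities of softmax blocks. If also $\int f\,d\mu(x)\equiv1$, it is a limit in $\mathcal L$ of densities of Sinkhorn blocks.*

*Proof.* **Step 1: The affinity.** Since $\log f\in\mathcal A$, it is a limit in $\mathcal L$ of functions
$$\big\langle G(x,\mu(\varphi)),\,H(y,\nu(\psi))\big\rangle$$
with $G,H,\varphi,\psi$ polynomial maps. Replace these four maps by their piecewise affine interpolants on fine regular triangulations of large cubes. The interpolation errors tend to zero in Lipschitz norm, so the compositions converge in $\mathcal L$.

Every continuous piecewise affine map with finitely many pieces is a ReLU network [16]. An attention layer with $W^h=0$ is the identity, and one with $W_Q^h=0$ computes a mean. Thus an encoder can compute
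$$x\mapsto(x,\varphi(x),0)\mapsto(x,\varphi(x),\mu(\varphi))\mapsto G(x,\mu(\varphi))$$
for the interpolated maps. We obtain affinities $\alpha$ of blocks with $\alpha\to\log f$ in $\mathcal L$. Then $e^\alpha/\int e^\alpha d\nu\to f$ in $\mathcal L$, which proves the softmax case.

**Step 2: The scaling equations.** Let $\mathcal L_X,\mathcal L_Y\subset\mathcal L$ consist of the functions independent of $y$ and of $x$, respectively. For $k\in\mathcal L$, consider
$$u\int kv\,d\nu=1,\qquad v\int ku\,d\mu=\int v\,d\nu,\qquad(u,v)\in\mathcal L_X\times\mathcal L_Y.\tag{3}$$
These equations hold at $(k,u,v)=(f,1,1)$. Put $\mathsf Pb=\int fb\,d\nu$, $\mathsf P^*a=\int fa\,d\mu$, $\mathsf Eb=\int b\,d\nu$ and $\mathsf R=\mathsf P^*\mathsf P-\mathsf E$. The linearization in $(u,v)$ is
$$(a,b)\mapsto(a+\mathsf Pb,\ b+\mathsf P^*a-\mathsf Eb).$$
Eliminating $a$ leaves the operator $1-\mathsf R-2\mathsf E$. Since $\mathsf E\mathsf R=0$, it equals $(1-2\mathsf E)(1-\mathsf R)$. The first factor is its own inverse.

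**Step 3: Inverting $1-\mathsf R$.** Let $\eta=\min f$. At a fixed input $z$, the operator $\mathsf P^*\mathsf P$ is a Markov operator on $C(Y)$. It preserves $\nu$ and has a kernel at least $\eta$ with respect to $\nu$. Doeblin's bound gives $\|\mathsf R_z^j\|\le2(1-\eta)^j$, so $\|(1-\mathsf R_z)^{-1}\|\le2/\eta$.

For $h\in\mathcal L_Y$, the functions $b_z=(1-\mathsf R_z)^{-1}h_z$ are therefore uniformly bounded. They are uniformly Lipschitz in $y$, because $b_z=h_z+\mathsf R_zb_z$ and the kernel is Lipschitz. The right side of
$$(1-\mathsf R_z)(b_z-b_{z'})=h_z-h_{z'}+(\mathsf R_z-\mathsf R_{z'})b_{z'}$$
then has supremum at most $C'\operatorname{dist}(z,z')$. Thus $b\in\mathcal L_Y$, and the linearization is a bounded bijection.

**Step 4: Conclusion.** By the implicit function theorem, for $k=e^\alpha$ near $f$ the equations (3) have solutions with $u,v\to1$ in $\mathcal L$ as $k\to f$. Integrating both equations shows that $\int v\,d\nu=1$. Hence $ue^\alpha v$ is the Sinkhorn density, and it tends to $f$ in $\mathcal L$. ∎

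## Appendix B: Lossless Approximation

Let $F$ be an $L$-Lipschitz system, for one or two texts, and fix $n\ge2$. A configuration $\mathbf z$ lists tokens $x_1,\dots,x_n$ and $y_1,\dots,y_n$. For one text, $y_j$ is another name for $x_j$. We write $F(\mathbf z)$ for the value at the empirical measures. If the tokens within each text are distinct, then
$$F(\mathbf z)=\sum_{i,j}P_{ij}(\mathbf z)\,\delta_{(x_i,y_j)}.$$

The matrix function $P$ is nonnegative and equivariant under relabeling of tokens. Its row sums are $1/n$, and so are its column sums in the coupling case. Call matrix functions with these properties *admissible*.

Suppose that one token moves at unit speed. Let $\partial$ be the derivative along this motion, and let $c_{ij}\in\{0,1,2\}$ be the speed of $(x_i,y_j)$. Put
$$V(P)=\Big\|\sum_{i,j}\partial P_{ij}\,\delta_{(x_i,y_j)}\Big\|_*+\sum_{i,j}P_{ij}c_{ij}.$$
This quantity is convex in $P$ and bounds the $W_1$-speed of the associated measure.

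**Lemma B.1 (Smoothing Across Collisions).** *For every $\varepsilon>0$ there is a smooth admissible $\tilde P$ with positive entries such that, at every configuration and for every motion of one token at unit speed,*
$$W_1\Big(\sum_{i,j}\tilde P_{ij}\delta_{(x_i,y_j)},F(\mathbf z)\Big)\le\varepsilon,\qquad V(\tilde P)\le\frac{L+\varepsilon}n.\tag{4}$$

*Proof.* **Step 1: Convolution.** Place the origins in the interiors of $X$ and $Y$. Conjugating $F$ by a dilation with ratio slightly above $1$ preserves its Lipschitz constant and changes it arbitrarily little. We may therefore assume that $F$ is defined for tokens in neighborhoods of $X$ and $Y$.

For small $\tau$, put $P^\tau(\mathbf z)=\mathbb EP(\mathbf z+\tau\xi)$. Here the tokens receive independent perturbations, with one smooth density supported in the unit ball for each text. The function $P^\tau$ is smooth and admissible, and $|\partial P^\tau_{ij}|\le C'/\tau$. Its measure is within $2(L+1)\tau$ of $F(\mathbf z)$.

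**Step 2: Clusters.** Fix $\Gamma>10$ and $\mathbf z$. Let $\mathcal D$ be the set of positive distances between tokens of the same text, so that $|\mathcal D|<n^2$. One of the intervals $(\Gamma^j\tau,\Gamma^{j+1}\tau]$, $0\le j<n^2$, misses $\mathcal D$. Call it $(\rho,\Gamma\rho]$. Within each text, being at distance at most $\rho$ is then an equivalence relation, whose classes we call clusters.

For a cluster $U$ of the $x_i$ and a cluster $U'$ of the $y_j$, choose representatives $x_U,y_{U'}$ and put $P_{UU'}=\sum_{i\in U,j\in U'}P_{ij}$. While all tokens of $\mathbf z'$ stay within $2\tau$ of those of $\mathbf z$, the number $P_{UU'}(\mathbf z')$ is the integral of a fixed Lipschitz function against $F(\mathbf z')$. It is thus Lipschitz in $\mathbf z'$, even across collisions. Therefore
$$\partial P^\tau_{UU'}(\mathbf z)=\mathbb E\,\partial P_{UU'}(\mathbf z+\tau\xi).$$

**Step 3: The estimate at one scale.** Let $g$ be 1-Lipschitz and $\mathbf z'=\mathbf z+\tau\xi$. Each perturbed token is within $2\rho$ of its representative, and distinct representatives are more than $\Gamma\rho$ apart. Hence the function $(x_i',y_j')\mapsto g(x_U,y_{U'})$, for $i\in U$ and $j\in U'$, is $\Gamma/(\Gamma-4)$-Lipschitz. Apply Lemma A.1 at almost every $\mathbf z'$ and take expectations:
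$$\sum_{U,U'}\partial P^\tau_{UU'}\,g(x_U,y_{U'})+\sum_{i,j}P^\tau_{ij}c_{ij}\le\frac\Gamma{\Gamma-4}\cdot\frac Ln.$$
Replacing the representatives by the actual tokens costs at most $C'/\tau$ times the largest cluster diameter. Consequently,
$$V(P^\tau)\le\frac\Gamma{\Gamma-4}\cdot\frac Ln+C'\sum_{r\in\mathcal D,\ r\le\Gamma^{n^2}\tau}\frac r\tau.$$

**Step 4: Averaging over scales.** Average $P^\tau$ over $\tau=2^{-j}\tau_0$, $1\le j\le J$. For each $r\in\mathcal D$, the terms $r/\tau$ that occur form a geometric progression with sum at most $2\Gamma^{n^2}$. The averaged error term is thus at most $2C'n^2\Gamma^{n^2}/J$, uniformly in $\mathbf z$. Take $\tau_0$ small, $\Gamma$ large, and then $J$ large. To make the entries positive, mix in a small multiple of the constant matrix $1/n^2$, for which $V\le2/n$. ∎

**Proof of Theorem 5.1.** We may assume that $L=\operatorname{Lip}(F)$ is finite. Sample the tokens independently from $\mu$ and $\nu$, and define
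$$\mathcal B(\mu,\nu)=\mathbb E\sum_{i,j}\tilde P_{ij}(\mathbf z)\,\delta_{(x_i,y_j)}.$$
For two inputs, couple the corresponding samples optimally and move the tokens one at a time along segments. By (4), this gives $\operatorname{Lip}(\mathcal B)\le L+\varepsilon$.

On a compact space, the expected $W_1$ distance between a measure and its $n$-sample tends to zero uniformly in the measure. Hence $\operatorname{err}(\mathcal B,F)\le2\varepsilon$ if $n$ was chosen large enough.

By equivariance, $\mathcal B=f\cdot(\mu\otimes\nu)$, where
$$f=n^2\,\mathbb E\,\tilde P_{11}(x,x_2,\dots,x_n;\,y,y_2,\dots,y_n).$$
This is a positive element of $\mathcal A$. The row sums give $\int f\,d\nu\equiv1$. In the coupling case, the column sums give $\int f\,d\mu\equiv1$. Apply Lemma A.3 and let $\varepsilon\to0$. ∎

**Proof of Corollary 5.4.** For one text, the same construction gives $\operatorname{Lip}(\mathcal B)\le L+\varepsilon$ and $\operatorname{err}(\mathcal B,F)\le2\varepsilon$, with
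$$\mathcal B(\mu)=f\cdot(\mu\otimes\mu)+\operatorname{diag}(s\mu),\tag{5}$$
$$f=n(n-1)\,\mathbb E\,\tilde P_{12}(x,y,x_3,\dots,x_n),\qquad s=n\,\mathbb E\,\tilde P_{11}(x,x_2,\dots,x_n).$$
Both $f$ and $s$ are positive elements of $\mathcal A$, and $\int f\,d\mu(y)=1-s(\mu,x)$. In the coupling case, also $\int f\,d\mu(x)=1-s(\mu,y)$.

Apply Lemma A.3 to $f/(1-s(\mu,x))$. Approximate $s$ in $\mathcal L$ by an encoder $\gamma$, as in Step 1 of that lemma. Since $0<s<1$ on a compact space, $\gamma$ eventually takes values in $[0,1]$. Both densities of the resulting gated blocks converge in $\mathcal L$ to those in (5). ∎

## Appendix C: The Lower Bound

**Proof of Theorem 5.2.** After translating and rescaling, we may assume that $R=2$ and $B(0,2)\subset X$. Put $L=\operatorname{Lip}(\mathcal T)\ge1$ and $\varepsilon=\operatorname{err}(\mathcal T,\mathcal I)$. Let $c_0\le1/5$ be a small universal constant, fixed in Step 4. The constants $C$ in Steps 1–4 do not depend on it.

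If $L>c_0\sqrt d$, there is nothing to prove. Otherwise $d\ge c_0^{-2}$, and
$$\delta:=c_0/L\in[d^{-1/2},1/5].$$

Let $E\subset\mathbb R^{d-1}\times\{0\}$ be a subspace of dimension $k\ge d/4$, to be chosen in Step 5. Let $B_E$ be its unit ball, and let $A$ be a maximal $\delta$-separated subset of $B_E$. Comparing volumes gives $|A|\le(3\sqrt d)^{d-1}$. The accuracy hypothesis therefore implies $4|A|\varepsilon\le\delta$.

**Step 1: The response to a rare token.** Fix $o\in A$ and put $h=1/(2|A|)$. Let the weights $w_a$, $a\in A\setminus\{o\}$, be independent and uniform on $[0,h]$. Put
$$\mu_w=\delta_o+\sum_{a\ne o}w_a(\delta_a-\delta_o).$$
This probability measure has mass at least $1/2$ at $o$. Fix $0<t\le\min\{h,1/(2\beta)\}$. For $x\in X$, define
$$\Phi(x)=\delta_{(o,o)}+\frac1t\,\mathbb E\big[\mathcal T(\mu_w+t(\delta_x-\delta_o))-\mathcal T(\mu_w)\big].$$
This signed measure has total mass $1$, and $\|\Phi(x)-\Phi(x')\|_*\le L\|x-x'\|$.

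For $a\in A\setminus\{o\}$, the perturbation increases $w_a$ by $t$. With $\mathcal E=\mathcal T-\mathcal I$, integrating in $w_a$ first gives
$$\Phi(a)-\delta_{(a,a)}=\frac1{th}\,\mathbb E\Big[\Big(\int_h^{h+t}-\int_0^t\Big)\mathcal E(\mu_w)\,dw_a\Big].$$
Hence $\|\Phi(a)-\delta_{(a,a)}\|_*\le2\varepsilon/h\le\delta$. For $a=o$, this difference vanishes.

Let $\Omega=B_E+\{x_0:\|x_0-4\delta e_d\|<\delta\}$, an open subset of $X$. Every $x\in\Omega$ satisfies $3\delta\le\operatorname{dist}(x,A)\le6\delta$. Comparing with the nearest point of $A$, we get
$$\|\Phi(x)-\delta_{(x,x)}\|_*\le CL\delta\qquad(x\in\Omega).\tag{6}$$

**Step 2: The rare token attends to others.** For $x\in\Omega$, write
$$\Phi(x)=\sum_{s\in(A\cup\{\star\})^2}p_s(x)\,\delta_{z_s(x)},$$
where $z_s(x)$ is obtained from $s$ by replacing $\star$ with $x$. These atoms are $\delta$-separated.

The measure $\mathcal T(\mu_w)$ lives on $A^2$, so the weights with an index $\star$ are nonnegative. The first marginal gives $p_{\star\star}+\sum_ap_{\star a}=1$, and the density bound gives $p_{\star\star}\le\beta t\le1/2$. Thus
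$$m(x):=\sum_{a\in A}(p_{\star a}+p_{a\star})\ge\tfrac12.\tag{7}$$

The $p_s$ are locally Lipschitz. Wherever they are differentiable, Lemma A.1 and the nonnegativity of the moving weights give
$$\Big\|\sum_s\partial_vp_s\,\delta_{z_s}\Big\|_*\le L\|v\|\qquad(v\in\mathbb R^d).\tag{8}$$
By Fubini's theorem, we can fix $x_0$ with $\|x_0-4\delta e_d\|<\delta$ such that all $p_s$ are differentiable at almost every point of $x_0+B_E$.

Let $\Theta z=z-(z_d/(x_0)_d)\,x_0$. This linear map fixes $E$, sends $x_0$ to $0$, and has norm at most $3$.

**Step 3: The test field.** Put $N=N_\delta+\delta$, and define for $u,y\in\mathbb R^d$
$$\chi(u,y)=\frac{N(y)-N(u)}{N(y)+N(u)},\qquad G(u,y)=\chi(u,y)\,\Theta(y-u).$$
Let $J(u,y)$ be the derivative of $\chi$ at $(u,y)$ in the direction $(\Theta(y-u),\Theta(y-u))$.

The denominator $\Sigma=N(u)+N(y)$ is at least $\|y-u\|+2\delta$. By (2),
$$|\chi|\le1,\qquad\|D\chi\|\le\frac2\Sigma,\qquad\|D^2\chi\|\le\frac{C\sqrt d}{\delta\,\Sigma}.$$
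The product rule then gives
$$\operatorname{Lip}(G)\le C,\qquad|J|\le C,\qquad\operatorname{Lip}(J)\le C\sqrt d/\delta.$$
Both $G$ and $J$ vanish on the diagonal. Write $G_x(u,y)=G(u-x,y-x)$, define $J_x$ in the same way, and put $\Psi(x)=\Phi(x)(G_x)$. By (6),
$$\|\Psi(x)\|\le CL\delta,\qquad|\Phi(x)(J_x)|\le CL\sqrt d.\tag{9}$$

Now let $x\in x_0+B_E$. For each atom $(u,y)$, the vector $\Theta(y-u)$ is a difference of two points of $B_E$. Hence $G_x(z_s)$ belongs to $E$ and has norm at most $2$. At points of differentiability, define
$$M_x:\mathbb R^d\to E,\qquad M_xv=\sum_s\partial_vp_s(x)\,G_x(z_s(x)).$$
By (8), $\|M_x\|_{\ell_q\to\ell_q}\le CL$.

**Step 4: A large trace.** On $x_0+B_E$, the map $\Psi$ is a Lipschitz vector field with values in $E$. Its divergence along $E$ is
$$\operatorname{div}\Psi=\operatorname{tr}M_x+\sum_sp_s\operatorname{div}\big[x\mapsto G_x(z_s(x))\big].$$
There are three kinds of terms in the sum.

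- If $s=(a,b)\in A^2$, the field is $\chi(a-x,b-x)(b-a)$. Its divergence is exactly $-J_x(z_s)$.
- If $s=(\star,\star)$, the field and $J_x(z_s)$ both vanish.
- If $s=(\star,a)$ or $s=(a,\star)$, the field is $\chi(0,a-x)\,\Theta(a-x)$. Its divergence is at most $-k\,\chi(0,a-x)+C$. Since $N(a-x)\ge4\delta$ and $N(0)\le2\delta$, we have $\chi(0,a-x)\ge1/3$. As $|J|\le C$, the divergence is at most $-J_x(z_s)-k/3+C$.

The weights of the first kind may be negative, but for them we have an equality. Those of the third kind are nonnegative. Summing gives
$$\operatorname{div}\Psi\le\operatorname{tr}M_x-\Phi(x)(J_x)-m(x)\,(k/3-C).\tag{10}$$

Let $\mathbf n$ be the outer normal at a point $b\in\partial B_E$. By convexity and symmetry, $|\langle e,\mathbf n\rangle|\le\|e\|\langle b,\mathbf n\rangle$ for all $e\in E$. Also $\int_{\partial B_E}\langle b,\mathbf n\rangle=k\operatorname{vol}(B_E)$. The divergence theorem and (9) therefore show that the average of $\operatorname{div}\Psi$ over $x_0+B_E$ is at least $-CkL\delta$.

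For small $c_0$ the factor $k/3-C$ is positive, because $d\ge c_0^{-2}$. Combining (7), (9) and (10), we find a point $x$ with
$$\operatorname{tr}M_x\ge\frac k6-C-CL\sqrt d-CkL\delta\ge\frac d{24}-Cc_0d.$$
Fix $c_0$ so small that this gives
$$\operatorname{tr}M_x\ge d/48.\tag{11}$$

**Step 5: Two choices of subspace.** First take $E=\mathbb R^{d-1}\times\{0\}$. Any assignment of the values $\pm\delta/2$ to the atoms is 1-Lipschitz, so (8) gives $\sum_s|\partial_vp_s|\le2L\|v\|/\delta$. Average over sign vectors $v\in\{\pm1\}^d$ and apply Khintchine's inequality:
$$\sum_s\|\nabla p_s\|_2\le CLd^{1/q}/\delta.$$
Since $\|G_x(z_s)\|_2\le2d^{1/2-1/q}$, we obtain
$$\operatorname{tr}M_x=\sum_s\langle\nabla p_s,G_x(z_s)\rangle\le CL\sqrt d/\delta\le CL^2\sqrt d.$$
With (11), this gives $L\ge c\,d^{1/4}$.

Next let $n$ be the largest power of two with $n\le d-1$. Let $H$ be the Sylvester–Hadamard matrix of order $n$, divided by $\sqrt n$. It is symmetric and orthogonal, has trace zero, and has entries $\pm n^{-1/2}$. Pad it with zeros to size $d$, and take $E=\{z:Hz=z\}$. This subspace has dimension $n/2\ge d/4$. Since $HM_x=M_x$,
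$$\operatorname{tr}M_x=\operatorname{tr}(M_xH)=\sum_{i\le n}\langle e_i,M_xHe_i\rangle\le n\cdot CL\cdot n^{1/q-1/2}.$$
With (11), this gives $L\ge c\,d^{1/2-1/q}$. ∎

## Appendix D: The Upper Bound

**Proof of Theorem 5.3.** Assume that $L=\operatorname{Lip}(F)$ is finite, and rescale so that $\operatorname{diam}X=1$. Fix $0<\varepsilon\le1$ and the system $\mathcal B$ of (5). We will replace $\operatorname{diag}(s\mu)$ by a measure with the same marginals and a density in $\mathcal A$. The small parameters $r,\tau,\kappa,\kappa'$ are chosen in this order, after $\mathcal B$.

We need one property of $s$. For $\rho>0$ and a unit vector $v$, its derivative in $x$ satisfies
$$|\partial_vs(\mu,x)|\le\frac{L+1}\rho+C'\mu(B(x,\rho)).\tag{12}$$
Indeed, suppose that the samples $x_2,\dots,x_n$ avoid $B(x,\rho)$. Testing (4) against $(\rho-\operatorname{dist}(\cdot,(x,x)))_+$ then gives $\rho|\partial_v\tilde P_{11}|\le(L+1)/n$. The complementary event has probability at most $n\mu(B(x,\rho))$, and $\partial_v\tilde P_{11}$ is bounded.

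**Step 1: A smooth distance to the text.** Put $N=N_\tau$ and
$$\zeta(\mu,x)=\int e^{-N(x-y)^2/\tau^2}d\mu(y),\qquad\Delta(\mu,x)=\sqrt{r^2-\tau^2\log\zeta}.$$
Then $\Delta\in\mathcal A$ and $r\le\Delta\le3$. We record four facts.

(a) *$\Delta$ is 1-Lipschitz in $x$.* Let $\hat\mu=\zeta^{-1}e^{-N(x-\cdot)^2/\tau^2}\mu$. The inequality $\mathrm{KL}(\hat\mu\|\mu)\ge0$ gives $\hat\mu(N^2)\le\Delta^2$. Hence $|\partial_v\Delta^2|\le2\hat\mu(N)\le2\Delta$.

(b) *$\mu(B(x,2\Delta))$ has a positive lower bound depending only on $r$ and $\tau$.* It is at least $\zeta-e^{-4\Delta^2/\tau^2}\ge e^{-\Delta^2/\tau^2}-e^{-4\Delta^2/\tau^2}$.

(c) *$\Delta|\partial_vs|\le4L+5$.* If $\Delta<2r$, this holds for small $r$. If $\Delta\ge2r$ and $\tau\le r/2$, then
$$\mu(B(x,\Delta/4))\,e^{-\Delta^2/(4\tau^2)}\le\zeta\le e^{-3\Delta^2/(4\tau^2)}.$$
The ball thus has mass at most $e^{-2r^2/\tau^2}$. Apply (12) with $\rho=\Delta/4$ and take $\tau$ small.

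(d) *$\int\Delta\,d\mu\le2r$.* Tile $\mathbb R^d$ by a grid of cubes of diameter $\tau$. On each cube $S$ we have $\zeta\ge e^{-4}\mu(S)$, so
$$\int_S\zeta^{-1}d\mu\le e^4.\tag{13}$$
At most $C'\tau^{-d}$ cubes meet $X$. Jensen's inequality gives $\int\Delta^2d\mu\le r^2+\tau^2\log(C'\tau^{-d})$, which is at most $4r^2$ for small $\tau$.

**Step 2: Moving one token.** Let $\mu=\frac1m\sum_i\delta_{x_i}$, and let $x_1$ move at unit speed. Put $\Delta_i=\Delta(\mu,x_i)$ and $s_i=s(\mu,x_i)$, and use dots for total derivatives. The dependence through $\mu$ contributes to $\sum_i|\dot\Delta_i|$ at most
$$\frac1r\int\frac{N(x-x_1)\,e^{-N(x-x_1)^2/\tau^2}}{\zeta(\mu,x)}\,d\mu(x)\le\frac{C'\tau}r.$$
Here we used (13), together with the fact that the suprema of the numerator over the cubes sum to at most $C'\tau$. The dependence through $\mu$ contributes at most $\operatorname{Lip}(s)/m$ to each $|\dot s_i|$. With (a), (c) and (d), and for small parameters, we get
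$$\sum_i|\dot\Delta_i|\le2,\qquad\sum_i\Delta_i|\dot s_i|\le4L+6,\qquad\sum_i|\dot s_i|\le2\operatorname{Lip}(s).\tag{14}$$

**Step 3: Spreading the diagonal.** Let $\lambda$ be a fixed smooth probability density supported in $[0,1]$. Let $\psi$ be a smooth probability density on $\mathbb R^d$, positive on $B(0,3)$ and supported in $B(0,4)$. Put $I=[\log r,1+\log3]$. Let $\Omega$ be the product of $I$ with a closed ball containing the $40$-neighborhood of $X$. For $\omega=(t,w)\in\Omega$, define
$$p^0_\omega=\lambda(t-\log\Delta(\mu,x))\,\phi_{e^t}(x-w),\qquad p^1_\omega=\frac{\psi_{e^t}(x-w)}{|I|},$$
$$p_\omega=(1-\kappa-\kappa')\,p^0_\omega+\kappa\,p^1_\omega+\frac{\kappa'}{|\Omega|}.$$
Then $p_\omega>0$ and $\int_\Omega p_\omega\,d\omega\equiv1$. Let $\sigma_\omega=p_\omega s\mu$, let $\bar\sigma_\omega$ be its normalization to mass $1$, and put
$$\mathcal U(\mu)=\int_\Omega\sigma_\omega\otimes\bar\sigma_\omega\,d\omega.$$

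The density of $\mathcal U$ is symmetric, belongs to $\mathcal A$, and integrates in $y$ to $s(\mu,x)$. Thus Lemma A.3 applies to
$$\mathcal B'=f\cdot(\mu\otimes\mu)+\mathcal U,$$
with softmax in the conditional case and Sinkhorn in the coupling case. It remains to compare $\mathcal B'$ with $\mathcal B$.

**Step 4: Locality.** Put $D_\omega(x)=\int\|x-y\|\,d\bar\sigma_\omega(y)\le1$. The function $p^0_\omega$ and its derivatives vanish unless
$$\Delta\le e^t\le e\Delta\quad\text{and}\quad\|x-w\|\le e^t.\tag{15}$$

Under (15), $B(x,2\Delta)\subset B(w,3e^t)$. By (b), the term $\kappa p^1_\omega$ gives $\sigma_\omega(X)$ a uniform positive lower bound independent of $\kappa'$. Outside $B(w,4e^t)$, the measure $\sigma_\omega$ has mass at most $\kappa'/|\Omega|$. For small $\kappa'$, the measure $\bar\sigma_\omega$ therefore has mass at most $r$ there. Hence (15) implies
$$D_\omega(x)\le5e^t+r\le15\,\Delta(\mu,x).\tag{16}$$

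**Step 5: Accuracy.** For a smooth 1-Lipschitz $g$, put
$$\tilde g(x,y)=\tfrac12\big[g(x,y)+g(y,x)-g(x,x)-g(y,y)\big].$$
This function is symmetric and 2-Lipschitz in each variable, and $|\tilde g(x,y)|\le\|x-y\|$. Since $\mathcal U$ is symmetric with marginals $s\mu$, we have $(\mathcal B'-\mathcal B)(g)=\mathcal U(\tilde g)$. By (16) and (d),
$$|\mathcal U(\tilde g)|\le\iint p_\omega D_\omega\,d\omega\,d\mu\le30r+\kappa+\kappa'\le\varepsilon.$$

**Step 6: Stability.** In the setting of Step 2, put $a_i=p_\omega(\mu,x_i)s_i/m$. Then
$$\mathcal U(\tilde g)=\int_\Omega\frac{\sum_{i,j}a_ia_j\,\tilde g(x_i,x_j)}{\sum_ia_i}\,d\omega.$$
The motion of $x_1$ inside $\tilde g$ contributes at most $4\int a_1\,d\omega\le4/m$ to the derivative. The derivative of the integrand in $a_i$ is
$$2\bar\sigma_\omega(\tilde g(x_i,\cdot))-(\bar\sigma_\omega\otimes\bar\sigma_\omega)(\tilde g),$$
which is at most $4D_\omega(x_i)$ in absolute value, by the triangle inequality. Therefore
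$$m\,\big|\partial\,\mathcal U(\tilde g)\big|\le4+4\sum_i\int_\Omega m|\dot a_i|\,D_\omega(x_i)\,d\omega.$$

By Lemma A.2 and (15),
$$\int_\Omega|\dot p^0_\omega(\mu,x_i)|\,d\omega\le\frac{C|\dot\Delta_i|+C\sqrt d\,\mathbf 1_{i=1}}{\Delta_i}.$$
By (16) and (14), the part $p^0$ contributes at most
$$C\sum_i\big(\Delta_i|\dot s_i|+|\dot\Delta_i|\big)+C\sqrt d\le C(L+\sqrt d).$$
The other two parts of $p_\omega$ do not depend on $\mu$. Since $D_\omega\le1$, they contribute at most $C'(\kappa+\kappa')(\operatorname{Lip}(s)+1/r)$, which is at most $1$ for small $\kappa$ and $\kappa'$.

Moving tokens along an optimal matching shows that $\mu\mapsto\mathcal U(\mu)(\tilde g)$ is $C(L+\sqrt d)$-Lipschitz on the empirical measures of each fixed length. By density and continuity, the same bound holds on $\mathcal P(X)$. Thus
$$\operatorname{Lip}(\mathcal B')\le C(L+\sqrt d),\qquad\operatorname{err}(\mathcal B',F)\le3\varepsilon.$$
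Apply Lemma A.3 and let $\varepsilon\to0$. ∎

## Appendix E: Wasserstein Distances of Higher Order

**Proof of Proposition 5.5.** We use the standard fact that transferring mass $\eta$ between separated atoms costs order $\eta^{1/p}$ in $W_p$.

Assume that $0\in X$ and $0\in Y$. Take a configuration $\mathbf z$ with $n$ distinct tokens in each text. Let $P(t)$ be the matrix of output weights at the contracted configuration $t\mathbf z$, for $0<t\le1$. Near any fixed $t$ the atoms remain separated, so
$$|P_{ij}(t')-P_{ij}(t)|\le C'\,W_p\big(\mathcal T(t'\mathbf z),\mathcal T(t\mathbf z)\big)^p\le C'|t'-t|^p.$$
Since $p>1$, the matrix $P(t)$ has derivative zero and is constant.

As $t\to0$, all affinities between the tokens tend to one common value. Subtracting this value does not change the output. By (1), $P_{ij}(t)\le(1+o(1))/n^2$, and the entries sum to $1$. Hence $P_{ij}\equiv1/n^2$. Such inputs are dense and the block is continuous, so its output is always the product measure. ∎
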